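# Quantifying Unhackability on Deterministic Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Two reward functions are **unhackable** on a set of policies if they never rank two of those policies in opposite orders. Skalse et al. (2022) showed that non-trivial unhackable rewards must be equivalent when all stochastic policies are allowed, but need not be when only deterministic policies are allowed. We determine how much freedom this restriction can be guaranteed to provide. For every discount factor, every $k\ge2$ and all large $n$, we construct an environment with $n$ states and $k$ actions in which *every* non-trivial pair that is unhackable on deterministic policies is of one of two kinds. Either the rewards are within $k^{-2n+o(n)}$ of being equivalent, or both are, up to potential shaping and a superpolynomially small error, supported on the same single state. No environment achieves a better exponent, and no environment allows the second alternative to be dropped. As a consequence, the impossibility theorem for stochastic policies can hold exactly on deterministic policies, for rewards that are not of the second kind and have up to $(1-o(1))\,n\log_2k$ bits per entry.

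## 1 Introduction

The reward function given to a reinforcement learning (RL) agent is seldom the one its designer cares about. Terms are left out, weights are guessed, and learned models contain errors. When progress on such a proxy lowers the true return, we speak of **reward hacking**.

Skalse et al. (2022) asked which proxies exclude this possibility, and gave two contrasting answers. On a policy set with non-empty interior, a non-trivial proxy for a non-trivial reward is unhackable only if the two are equivalent. On finite policy sets, such as the deterministic policies, other unhackable proxies exist. The second answer is encouraging, since every finite MDP has an optimal deterministic policy. Its proof, however, moves the reward only until two policies first tie, and so does not say whether the proxy can differ appreciably from the true reward. This leads to our question: how much room for error does determinism guarantee?

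We show that it guarantees almost none, even if we may choose the true reward as well as the proxy. Let $N=k^n$ be the number of deterministic policies. There are two sources of unhackable pairs that work in every environment. First, there are fewer than $N^2$ pairs of policies, so some changes of size about $N^{-2}$ reverse no comparison. Second, a deterministic policy never uses two actions in one state, so rewarding one of them never conflicts with penalising the other. Our main result is an environment in which these are essentially the only sources (Section 5.1). We then show that both are unavoidable (Section 5.2), and derive a sharp threshold for rewards of bounded precision (Section 5.3).

## 2 Example: The Cleaning Robot Revisited

The robot of Skalse et al. (2022) chooses which rooms to clean and collects the sum of their rewards. Let the attic, bedroom and kitchen be worth $[1,2,4]$, and take the proxy $[0,0,1]$. The kitchen outweighs the other rooms together, so this pair is unhackable on deterministic policies. One coin flip hacks it. Cleaning only the kitchen, with probability $1/2$, has proxy return $1/2$ and true return $2$, while cleaning the other two rooms has proxy return $0$ and true return $3$.

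The same works for $n$ rooms worth $1,2,\dots,2^{n-1}$. Having exponentially many policies therefore does not by itself force unhackable rewards to be close. An environment that forces this must defeat every such arrangement of weights at once.

Now suppose that in one room the robot can mop, sweep, or do nothing. Let the true reward pay for mopping, and let the proxy charge for sweeping. A deterministic policy that gains true reward mops, and hence pays no charge. This pair is also unhackable, and the reason has nothing to do with the dynamics. We will see that a suitable environment eliminates the first kind of example, while no environment eliminates the second.

## 3 Related Work

The closest earlier result is Theorem 2 of Skalse et al. (2022), which gives non-equivalent unhackable proxies on finite policy sets. Bhamidipaty et al. (2026) point out that it needs the visit counts not to be collinear, and extend the impossibility theorem for open policy sets to pairs of transition models. Neither paper bounds the distance between rewards that are unhackable on deterministic policies, and we know of no earlier bound of this kind. Our Theorem 2 is a counting version of the path argument of Skalse et al.

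Skalse and Abate (2023) show that the ordering of *all* policies determines a reward up to positive scaling, potential shaping (Ng et al., 1999) and redistribution over next states. Our main theorem gives an approximate counterpart that uses only deterministic policies. Abel et al. (2021) study the converse problem of realising a given ordering by a reward. We measure distance with one of the STARC metrics of Skalse et al. (2024). Zhuang and Hadfield-Menell (2020) and Laidlaw et al. (2025) study the harm done by optimising a proxy, rather than the existence of reversed comparisons.

One ingredient of our construction is a covering estimate for random sums (Lemma 3). Its proof adapts the volume-growth argument of Lueker (1998), see also da Cunha et al. (2022), and the second-moment and squaring arguments that Erdős and Rényi (1965) used in finite abelian groups. The additional difficulty here is that the rewards are chosen after the environment, and can be placed on every state that the construction uses.

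## 4 Preliminaries

### 4.1 Reinforcement Learning

An **environment** $(S,A,T,I,\_,\gamma)$ is an MDP without a reward function. It has $n$ states, all reachable, actions $A=\{0,\dots,k-1\}$ with $k\ge2$, initial distribution $I$, and discount $\gamma\in(0,1)$. Rewards are functions $R:S\times A\to\mathbb R$, and $\mathbf 1_{s,a}$ is the indicator of $(s,a)$. We write $J_R(\pi)$ for the expected discounted return, and $F^\pi(s)$ and $F^\pi(s,a)$ for discounted visit counts. Unless we say otherwise, a **policy** is deterministic and stationary, so there are $N=k^n$ policies.

Let $R^\pi(s,a)=Q^\pi_R(s,a)-V^\pi_R(s)$ be the advantage function of $\pi$. It is linear in $R$ and vanishes on the actions of $\pi$. The performance difference identity (Kakade and Langford, 2002) states that
$$J_R(\pi')-J_R(\pi)=J_{R^\pi}(\pi')=\sum_s F^{\pi'}(s)\,R^\pi(s,\pi'(s)).\tag{1}$$

### 4.2 Definitions and Basic Properties of Distance and Locality

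**Definition 1** (Skalse et al., 2022). $R_1,R_2$ are **hackable** if some policies $\pi,\pi'$ have $J_{R_1}(\pi)<J_{R_1}(\pi')$ and $J_{R_2}(\pi)>J_{R_2}(\pi')$. Otherwise they are **unhackable**.

Let $\|R\|=\max_\pi J_R(\pi)-\min_\pi J_R(\pi)$. This seminorm is unchanged if stochastic policies are included. We call $R$ **trivial** if $\|R\|=0$. Note that
$$\|R-R^\pi\|=0,\qquad \|R\|\le \tfrac{2}{1-\gamma}\|R\|_\infty.\tag{2}$$
The visit counts of stationary policies span an affine space of dimension $n(k-1)$ (Skalse et al., 2022, Lemma 1), so rewards modulo trivial rewards form a normed space of that dimension.

**Definition 2** (Skalse et al., 2024). The **distance** between non-trivial rewards is
$$d(R_1,R_2)=\Big\|\frac{R_1}{\|R_1\|}-\frac{R_2}{\|R_2\|}\Big\|.$$

The distance is zero exactly when the rewards order all stochastic policies identically. Any change of stochastic policy that does not lower $J_{R_2}$ lowers $J_{R_1}$ by at most $d(R_1,R_2)\|R_1\|$.

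**Definition 3.** $R$ is **$\tau$-local at $s$** if $\|R-R'\|\le\tau\|R\|$ for some $R'$ that vanishes at all states other than $s$. It is **$\tau$-local** if this holds for some $s$.

## 5 Results

### 5.1 Determinism Can Leave Almost No Room for Error

**Theorem 1.** *Fix $k\ge2$ and $\gamma\in(0,1)$. There is a constant $C>0$ such that, for all sufficiently large $n$, some environment with $n$ states, $k$ actions and discount $\gamma$ has the following property. If $R_1,R_2$ are non-trivial and unhackable on deterministic policies, then*

1. *$d(R_1,R_2)\le k^{-2n+Cn^{6/7}}$, or*
2. *$R_1$ and $R_2$ are both $2^{-n^{1/8}}$-local at the same state.*

The environment is fixed before the rewards are chosen, and the rewards are arbitrary real functions. The theorem also covers the simplifications of Skalse et al., since these are unhackable.

The proof (Appendix B) uses two policies as the pans of a balance. One takes an action under test, and a reference action is added to one side so that the true returns nearly agree. If the proxy uses a different exchange rate between these two actions, it sees a small gap. We then adjust the two policies until the true gap is smaller still and has the opposite sign.

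Almost all states serve this adjustment. They are grouped into *wings*, whose visit counts can be set to geometrically decreasing levels. The first policy uses the wings at scales from $1$ down to about $1/N$, and the second uses the same wings at scales from about $1/N$ down to $1/N^2$. This accounts for the exponent 2. The reward could be chosen to make the adjustments within a wing redundant. We therefore let the policy choose among many random perturbations, and show that no reward spoils them all. Finally, a few states cannot be put on the balance, and an incidence structure of *probes* lets us recover the rewards there.

### 5.2 Both Alternatives Are Unavoidable

No choice of environment improves the exponent in Theorem 1, even if the second alternative is made far more generous.

**Theorem 2.** *Fix $k\ge2$. For all sufficiently large $n$, every environment has a non-trivial unhackable pair $R_1,R_2$, neither of which is $\frac18$-local, with $d(R_1,R_2)\ge\frac1{16}k^{-2n}$.*

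Nor is there an environment in which the first alternative always holds.

**Proposition 1.** *In every environment, $\mathbf 1_{s,a}$ and $-\mathbf 1_{s,a'}$ are unhackable whenever $a\ne a'$. If $k\ge3$, their distance is $1$. If $k=2$ and $n\ge4$, some non-trivial unhackable pair has distance greater than $2^{-n-1}$.*

### 5.3 Rewards of Bounded Precision

For rewards with bounded integer entries, closeness becomes exact equivalence. We remove the freedom of potential shaping by requiring action $0$ to be unrewarded.

**Corollary 1.** *In the environment of Theorem 1, let $R_1,R_2$ be non-zero integer rewards that vanish on action $0$ and have entries of absolute value at most $B$. Suppose that $R_1$ is not $2^{-n^{1/8}}$-local. If $B\le k^{n-Cn^{6/7}}$, then $R_1,R_2$ are unhackable if and only if $R_2$ is a positive multiple of $R_1$. This conclusion fails for some $B=O(k^n)$.*

Within this class, non-equivalent unhackable pairs therefore first appear at $(1+o(1))\,n\log_2k$ bits per entry.

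## 6 Discussion

### 6.1 Limitations

Theorem 1 limits what can be guaranteed across environments. Particular environments, such as that of Section 2, can leave much more room. Our environment is designed for the purpose, has random parameters and very small transition probabilities, and requires $n$ to be large. The reversed comparisons that we find can be tiny, so they need not cause harm in training.

We do not claim that the exponents $6/7$ and $1/8$ are optimal, and we do not classify the unhackable pairs within the second alternative. For two actions, we also leave open the best bound that can hold with no exceptions.

### 6.2 Implications

A general theorem about deterministic policies cannot promise a substantially different unhackable proxy for any true reward beyond the nearly single-state ones. Positive results must use the dynamics, restrict the policies further, or weaken unhackability. A short horizon does not remove the obstruction, since Theorem 1 holds for every fixed $\gamma>0$.

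For reward learning, the same theorem is a positive statement. In a suitable environment, the ranking of deterministic policies identifies every non-local reward to within $N^{-2+o(1)}$.

## 7 Conclusion

Restricting to deterministic policies always creates unhackable pairs at scale $N^{-2}$, and unhackable pairs supported on one state. We have shown that it may create essentially nothing else. This determines, up to a factor $N^{o(1)}$, how far the existence theorem of Skalse et al. can be made quantitative on deterministic policies.

## A Overview

Section B.1 defines the environment. Sections B.2 and B.3 establish its deterministic and random properties. Section B.4 contains the balance argument, and Section B.5 deduces Theorem 1. The remaining results are proved in Sections B.6 and B.7.

Throughout, $k$ and $\gamma$ are fixed and $n$ is sufficiently large. Implied constants depend only on $k$ and $\gamma$, and never on the rewards.

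## B Proofs

### B.1 The Environment

Let $q=\lfloor n^{1/7}\rfloor$, let $b$ be a prime in $[q^2,2q^2]$, and put
$$\nu=2^{-q},\quad \rho=1-\nu^5,\quad L=6q,\quad \eta=k^{-(b-q)},\quad \sigma=\eta^2,\quad \theta=n^{-8},\quad \zeta=8\eta/\theta.$$
Thus $\nu$ is smaller than every fixed power of $1/n$, and $\eta$ is smaller than every fixed power of $\nu$.

**States.** A **block** consists of a **wing** of $b$ **rooms**, three **switches**, and a **valve** with $L+1$ layers of two states each. The two states in the last layer are the **coarse outlet** and the **fine outlet**.

A **box** consists of $b^2$ blocks. We identify its rooms with $\mathbb F_b^3$ so that the wings are the affine lines with direction $(1,0,0)$. By a **line** we mean an affine line in some box with one of the 20 directions $(1,j,j^2)$, $0\le j<20$. Any three of these directions are linearly independent.

Use as many boxes as possible while leaving at least $q^6$ of the $n$ states over. There are then $\Theta(q)$ boxes. The remaining $M=\Theta(q^6)$ states are **gates**. Gates, switches and valve states are **control states**, and there are $O(q^6)$ of them.

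A **target** is a line or a single control state, so there are $O(q^6)$ targets. Set aside 20 disjoint **banks**, each consisting of $O(1)$ boxes and having at least as many rooms as there are targets. In each bank, assign a distinct room to every target that lies outside that bank. This room is a **probe** for the target.

Wings and rooms outside the banks are **dial wings** and **dial rooms**. The number $W$ of dial wings satisfies $Wb=n-O(q^6)$, so $W=\Theta(q^5)$. Put
$$m=\lfloor W-W/q\rfloor-6b,\qquad \delta=\zeta^{2m}.$$
Since $\zeta\le k^{-(b-2q)}$ and $m(b-2q)=n-O(q^6)$, we have
$$\delta\le k^{-2n+O(n^{6/7})}.\tag{3}$$

**Initial distribution.** $I$ gives mass $\sigma$ to each state in the first layer of each valve, and divides the rest equally among the gates and switches. Each gate and switch gets at least $1/(2n)$.

**Transitions.** We specify a substochastic kernel $P$, and send the remaining probability back to $I$:
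$$T(\cdot\mid s,a)=P(\cdot\mid s,a)+\Big(1-\sum_{s'}P(s'\mid s,a)\Big)I.$$
A state is **on** if it takes action $1$. The only non-zero entries of $P$ are the following.

- A switch that is on moves to a uniformly random state of its block.
- In valve layer $\ell\le L$, the first state, when on, sends mass $1/2$ to each state of the next layer. The second state, when on, sends mass $\rho^{2^{\ell-1}}/2$ to each.
- The coarse outlet, when on, sends mass $1/b$ to each room of its wing. The fine outlet, when on, sends mass $\zeta^m/b$ to each.
- A gate that is on moves to itself.
- A probe that is on moves to a uniformly random state of its target.
- A dial room $i$ taking action $a\ne0$ sends mass $\xi_{iag}/M$ to each gate $g$. The numbers $\xi_{iag}\in[0,1]$ are chosen in Lemma 4.

Action $0$ always leads back to $I$, and every state is reachable. For any reward $R$ and policy $\pi$, writing $\lambda=J_R(\pi)$, we have
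$$Q^\pi_R(s,a)=R(s,a)+\gamma\lambda+\gamma\sum_{s'}P(s'\mid s,a)\big(V_R^\pi(s')-\lambda\big).\tag{4}$$

**Flows.** Define the **flow** of $\pi$ as the row vector $f^\pi=\sum_{t\ge0}\gamma^tIP_\pi^t$, and let $D(\pi)=(1-\gamma)\sum_sf^\pi(s)\in[1-\gamma,1]$. The vector $F^\pi-\gamma F^\pi P_\pi$ is a multiple of $I$, and $F^\pi$ has total mass $1/(1-\gamma)$. Hence
$$F^\pi=f^\pi/D(\pi).\tag{5}$$
The identity $f^\pi-f^{\pi'}=\gamma f^\pi(P_\pi-P_{\pi'})(\mathrm{Id}-\gamma P_{\pi'})^{-1}$ gives
$$|D(\pi)-D(\pi')|\le2\sum_{s:\,\pi(s)\ne\pi'(s)}f^\pi(s).\tag{6}$$

Suppose that a valve receives no $P$-mass from outside, and that in each layer one state is on and the other takes action $0$. Then all its states have flow at most $\sigma$. Each outlet has flow $b\varphi/\gamma$, where
$$\varphi=\varphi_{\max}\rho^j,\qquad \varphi_{\max}=\sigma(\gamma/2)^L\gamma/b,$$
and the first $L$ layers can select any integer $0\le j<2^L$. We call $\varphi$ the **level** of the valve. Each room receives flow $\varphi$ from the valve if the coarse outlet is on, and $\zeta^m\varphi$ if the fine outlet is on.

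Since $\rho^{2^L-1}\le N^{-2}$, there is a level in $[\rho v,v]$ for every $v\in[N^{-2}\varphi_{\max},\varphi_{\max}]$. In particular, every $v\in[0,\varphi_{\max}]$ is within $\nu^5\varphi_{\max}$ of a level. Also $\sigma^2\le\nu^5\varphi_{\max}$, because $\varphi_{\max}=\sigma2^{-O(q)}$.

### B.2 Rewards Supported on Few States

**Lemma 1.** *Let $Z$ be a set of at most two states, and let $\pi_0$ take action $0$ outside $Z$. Suppose that $R$ vanishes on $Z$ and on action $0$, and that $\|R\|_\infty=1$. Then $J_R(\pi_0)=0$, and some policy $\pi_1$ has $|J_R(\pi_1)|\ge n^{-5}$. We can take $\pi_1$ to agree with $\pi_0$ except possibly at one state $s\notin Z$ and at one switch outside $Z$ in the block of $s$.*

*Proof.* The policy $\pi_0$ collects no reward. Choose $(s,a)$ with $|R(s,a)|=1$. If $s$ is a gate or a switch, taking $a$ at $s$ gives $|J_R|\ge1/(2n)$. Otherwise choose a switch $w\notin Z$ in the block of $s$. If $|R(w,1)|\ge n^{-3}$, turning on $w$ gives $|J_R|\ge n^{-4}/2$. If not, turning on $w$ and taking $a$ at $s$ gives $|J_R|\ge\gamma/(2n^2)-n^{-3}/(1-\gamma)$. ∎

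Let $\mathbf 0$ be the policy that always takes action $0$. Taking $Z=\emptyset$ and using (2), we obtain, for every $R$,
$$\|R^{\mathbf 0}\|_\infty\le n^5\|R\|.\tag{7}$$

Call a reward **$j$-thin** if the rooms at which it is non-zero can be covered by $j$ lines. Its values at control states are unrestricted.

**Lemma 2.** *If $e$ is 18-thin, then $\|e\|_\infty\le n^6\|e\|$.*

*Proof.* Fix 18 covering lines. Put $E=\|e^{\mathbf 0}\|_\infty$ and $\mu=(1-\gamma)J_e(\mathbf 0)$. By (4),
$$e^{\mathbf 0}(s,a)=e(s,a)-e(s,0)+\gamma\sum_{s'}P(s'\mid s,a)\big(e(s',0)-\mu\big).\tag{8}$$
For any target $\Lambda$, some bank contains neither $\Lambda$ nor any covering line. That bank has a probe for $\Lambda$ at which $e$ vanishes. Applying (8) to this probe gives
$$\Big|\frac1{|\Lambda|}\sum_{s\in\Lambda}e(s,0)-\mu\Big|\le E/\gamma.$$
Taking $\Lambda$ in a box with no covering line shows that $|\mu|\le E/\gamma$.

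We claim that every state $y$ lies in a target on which $e$ vanishes except possibly at $y$. For a control state, take $\{y\}$. For a room, consider the 20 lines through $y$. A covering line that contains $y$ rules out only itself. A covering line in the same box that does not contain $y$ spans a plane with $y$. This plane contains at most two of our directions, one of which is parallel to the covering line, so again at most one line through $y$ is ruled out. Some line therefore remains.

It follows that $|e(y,0)|\le2bE/\gamma$ for all $y$. Now (8) gives $\|e\|_\infty=O(bE)$, so $\|e\|_\infty\le nE$, and (7) completes the proof. ∎

### B.3 No Reward Spoils All the Gates

Consider an array $Y=(Y_{ia})$ indexed by the $b$ rooms of a wing and the actions, with $Y_{i0}=0$. Its **sums** are $\Sigma(x)=\sum_iY_{i,x_i}$ for $x\in A^b$.

**Lemma 3.** *Suppose that the $Y_{ia}$ with $a\ne0$ are independent, each uniform on an interval of the same length $c\ge n^{-7}$ contained in $[-n,n]$. With probability at least $1-1/n$, there is an interval of length $c/2$ each of whose points is within $2\eta$ of a sum.*

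*Proof.* Let $U_t$ be the closed $\eta$-neighbourhood of the set of sums that use only the first $t$ rooms. Its Lebesgue measure satisfies $|U_t|\le4n^2$, and $U_{t+1}\supseteq U_t\cup(U_t+Y_{t+1,1})$. Put $r=\lceil20\log_2n\rceil$ and $H=8r^2$.

**Step 1: a set of polynomially small measure.** The first $b-q$ rooms give $1/\eta$ sums. Let $h$ be the sum of the indicators of their $\eta$-neighbourhoods, so that $\int h=2$. Two distinct action vectors have sums within $2\eta$ with probability at most $4\eta/c$. Therefore
$$\mathbb E\int h^2\le2\eta\big(\eta^{-1}+\eta^{-2}\cdot4\eta/c\big)\le10n^7.$$
By the Markov and Cauchy–Schwarz inequalities, $|U_{b-q}|\ge n^{-10}$ with probability at least $1-n^{-2}$. Condition on such an outcome.

**Step 2: a dense interval.** Call $U$ *dense* if $|K\setminus U|\le c/(4H)$ for some interval $K$ of length $c$. Suppose that $U_t$ is not dense, and condition on the first $t$ rooms. For every real $u$ we have $\Pr(u-Y_{t+1,1}\in U_t)\le1-1/(4H)$. Integrating over $u\in U_t$ shows that
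$$x=|(U_t+Y_{t+1,1})\setminus U_t|\,/\,|U_t|\in[0,1]$$
has mean at least $1/(4H)$. Since $1/(1+x)\le1-x/2$, each new room multiplies the expectation of $\mathbf 1\{U_t\text{ not dense}\}/|U_t|$ by at most $1-1/(8H)$. After $\lfloor q/2\rfloor$ further rooms, the probability of not being dense is at most $4n^{12}\exp(-\lfloor q/2\rfloor/(8H))\le n^{-2}$.

**Step 3: removing the holes.** Start with a dense $U$ and its interval $K$, and let $\Omega=K\setminus U$. We perform $r$ trials, each using $r$ fresh rooms. This is possible because $r^2\le q/2$.

In a trial, divide the range of each $Y_{i1}$ into $H$ equal pieces, and reveal the left endpoint $y_i$ of the piece containing it. The $2^r\ge n^{20}$ subset sums of the $y_i$ lie in $[-rn,rn]$, so two distinct subsets have sums within $c/H$. Let $\tau$ be the difference of the corresponding sums of the $Y_{i1}$. Then $|\tau|\le(r+1)c/H\le c/(4r)$, and the conditional density of $\tau$ is at most $H/c$.

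The neighbourhood of the enlarged set of sums contains a translate of $U\cup(U+\tau)$. Replace $U$ by this translate, and $K$ by the same translate of $K\cap(K+\tau)$. The new set of holes is a translate of $\Omega\cap(\Omega+\tau)$, which has expected measure at most $(H/c)|\Omega|^2$. Thus the quantity $2H|\Omega|/c$ starts at no more than $1/2$, never increases, and in each trial falls to at most its square with conditional probability at least $1/2$.

By Hoeffding's inequality, at least $\log_2n$ trials succeed with probability at least $1-n^{-2}$. Then $|\Omega|\le c2^{-n}<\eta$, while $|K|\ge3c/4$. Every point of $K$ is therefore within $\eta$ of $U$, and within $2\eta$ of a sum. ∎

Call $Y$ **good** if it has a *centre* $x^\circ\in A^b$ such that, for each $t\in[-\theta,\theta]$, some $x$ satisfies
$$|\Sigma(x)-\Sigma(x^\circ)-t|\le3\eta.$$
A good array has an entry of absolute value at least $(\theta-3\eta)/(2b)\ge n^{-9}$.

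**Lemma 4.** *The numbers $\xi_{iag}$ can be chosen so that the following holds. Let $\Gamma$ be any set of at least $M/3$ gates. Let $u_{ia},v_{ia},\lambda_g$ be any reals of absolute value at most $1/(1-\gamma)$, and let $n^{-7}\le|c_g|\le1$. Then, for some $g\in\Gamma$, the array*
$$Y_{ia}=u_{ia}+\lambda_gv_{ia}+c_g\xi_{iag}\qquad(a\ne0)$$
*is good on all but at most $W/q$ dial wings.*

*Proof.* Choose the $\xi_{iag}$ independently and uniformly from $[0,1]$. Take an $(\eta/n^2)$-net in the range of each of the $O(q^7)$ parameters. There are $\exp(O(q^9))$ choices of $\Gamma$ and net points.

Fix one choice. For the $W|\Gamma|$ pairs of a dial wing and a gate in $\Gamma$, the events that the conclusion of Lemma 3 fails are independent, and each has probability at most $1/n$. If every $g\in\Gamma$ has more than $W/q$ failures, then at least $j=\lceil W|\Gamma|/q\rceil$ of these events occur. This has probability at most
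$$\binom{W|\Gamma|}{j}n^{-j}\le(3q/n)^j\le\exp(-\Omega(q^{10})).$$
By a union bound, some $\xi$ avoids this for all choices.

Rounding arbitrary parameters to the nets changes each sum by at most $\eta$. Wherever the rounded array satisfies the conclusion of Lemma 3, the original sums come within $3\eta$ of every point of an interval of length $n^{-7}/2$. An action vector whose sum is nearest to the midpoint is then a centre. ∎

We fix such a $\xi$ from now on.

### B.4 From Unhackability to a Linear Relation

**Lemma 5.** *Let $\|R_1\|=\|G\|=1$, $|t|\le2$ and $\delta\le\varepsilon\le1$. Suppose that $R_1$ and $R_2=tR_1+\varepsilon G$ are unhackable. For any $(s_1,a_1)$ and $(s_2,a_2)$ with $s_1\ne s_2$, there are a unit vector $(x,y)\in\mathbb R^2$ and a 6-thin reward $e$ such that*
$$e(s_1,a_1)=e(s_2,a_2)=0,\qquad\|xR_1+yG-e\|\le n^{10}\nu.$$

*Proof.* By (2) and (7), we may replace $R_1,G$ by $R_1^{\mathbf 0},G^{\mathbf 0}$, and so assume that their entries are at most $n^5$ in absolute value.

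Let $Z=\{s_1,s_2\}$. Every policy in the rest of this proof takes $a_1$ at $s_1$ and $a_2$ at $s_2$. Let $\pi_0$ be the one that takes action $0$ elsewhere. Let $e_0$ equal $R_1^{\pi_0}$ on $Z$ and zero elsewhere, and put $\Delta=\|R_1^{\pi_0}-e_0\|_\infty=O(n^5)$. Note that $e_0$ vanishes at $(s_1,a_1)$ and $(s_2,a_2)$. If $\Delta=0$, take $(x,y)=(1,0)$ and $e=e_0$. Otherwise define $R$ by
$$R_1^{\pi_0}=\Delta R+e_0.\tag{9}$$
Then $R$ satisfies the hypotheses of Lemma 1, and $J_{R_1}-\Delta J_R$ is constant on the policies under consideration.

**Step 1: a base policy with many good wings.** Let $\pi_1$ and the state $s_3$ be given by Lemma 1. For a gate $g\notin\{s_1,s_2,s_3\}$, put
$$C_g(\pi)=\frac{R(g,1)}{1-\gamma}-\gamma J_R(\pi).$$
The numbers $C_g(\pi_0)$ and $C_g(\pi_1)$ differ by at least $\gamma n^{-5}$. So there are $\hat\pi\in\{\pi_0,\pi_1\}$ and a set $\Gamma$ of at least $M/3$ such gates with $|C_g(\hat\pi)|\ge\gamma n^{-5}/2$.

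For $g\in\Gamma$, let $\pi_g$ be $\hat\pi$ with $g$ turned on, and let $\lambda_g=J_R(\pi_g)$. Turning on $g$ changes its value by $C_g(\hat\pi)$. The two policies agree until the first visit to $g$, so $\lambda_g-J_R(\hat\pi)=h_gC_g(\hat\pi)$, where $h_g\in[0,1]$ is the expected discount at that visit. Hence $C_g(\pi_g)=(1-\gamma h_g)C_g(\hat\pi)$. It follows that $c_g=\gamma C_g(\pi_g)/M$ satisfies $n^{-7}\le|c_g|\le1$.

Under $\pi_g$, a gate $g'$ has value $R(g',1)/(1-\gamma)$ if it is on, and $R(g',\pi_g(g'))+\gamma\lambda_g$ otherwise. Thus
$$V^{\pi_g}_R(g')=p_{g'}+p'_{g'}\lambda_g+C_g(\pi_g)\mathbf 1\{g'=g\},$$
where $p_{g'}$ and $p'_{g'}$ do not depend on $g$, $|p_{g'}|\le1/(1-\gamma)$ and $p'_{g'}\in\{0,\gamma\}$. By (4), every dial room $i\notin\{s_1,s_2,s_3\}$ and every $a\ne0$ satisfy
$$R^{\pi_g}(i,a)=u_{ia}+\lambda_gv_{ia}+c_g\xi_{iag},$$
where $u,v$ do not depend on $g$ and obey the bounds in Lemma 4. Take $g$ from that lemma, and set $\pi^*=\pi_g$ and $Y=R^{\pi^*}$. Apart from wings containing $s_1,s_2$ or $s_3$, the array $Y$ is good on all but at most $W/q$ dial wings.

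**Step 2: tests and references.** Say that a state $s$ *disturbs* a block if the block contains $s$ or a state in the support of some $P(\cdot\mid s,a)$. A state disturbs at most $b+1$ blocks, and these lie in at most two boxes. A dial room disturbs only its own block.

Let $X$ consist of all control states together with the following lines, for each $s\in\{s_1,s_2,s_3\}$:

- the wing of the block containing $s$, if there is such a block;
- if $s$ is a probe for a line, that line;
- if $s$ is a probe for a control state in a block, the wing of that block.

This uses at most six lines, and $Z\subseteq X$. The policy $\pi^*$ takes action $0$ except at $s_1,s_2,s_3$, the gate $g$, and possibly one switch in the block of $s_3$. So if a room $z$ is outside $X$, then $\pi^*$ takes action $0$ throughout the block of $z$, and sends no $P$-mass to $z$ or to the valve of that block.

Choose three good dial wings, in three different boxes, whose blocks are not disturbed by $s_1,s_2,s_3$. These wings are disjoint from $X$. In the $r$-th one, choose a *reference* $(z_r,\alpha_r)$ with $|Y(z_r,\alpha_r)|\ge n^{-9}$, and put
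$$\beta_r=G^{\pi^*}(z_r,\alpha_r)/Y(z_r,\alpha_r)=O(n^{14}).$$

**Claim.** *If a room $z_0\notin X$ does not disturb the block of $z_r$, then $|G^{\pi^*}(z_0,\alpha_0)-\beta_rY(z_0,\alpha_0)|\le\nu$ for every action $\alpha_0$.*

Suppose that the claim fails. Put $G'=G-\beta_rR$ and $Y'=(G')^{\pi^*}$. Then
$$\|Y\|_\infty=O(1),\quad\|Y'\|_\infty\le n^{O(1)},\quad Y'(z_r,\alpha_r)=0,\quad|Y'(z_0,\alpha_0)|>\nu.$$
Let $\omega$ be the sign of $Y'(z_0,\alpha_0)$. Steps 3 and 4 construct a pair of policies that hacks $R_1,R_2$.

**Step 3: a rough balance.** Choose $m$ good dial wings whose blocks are not disturbed by $s_1,s_2,s_3,z_0$ or $z_r$. This is possible since $m\le W-W/q-5(b+1)$. Obtain $\pi$ and $\pi'$ from $\pi^*$ as follows.

- Both policies use identical settings in the first $L$ layers of $m+2$ valves. The valve of $z_0$ has a level $\varphi_0\in[\rho,1]\,\nu\varphi_{\max}$. The valve of the $j$-th chosen wing has a level $\varphi_j\in[\rho,1]\,\nu^3\zeta^{j-1}\varphi_{\max}$. The valve of $z_r$ has a level $\psi$, to be chosen. These levels exist because $\nu^3\zeta^m\ge N^{-2}$.
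- Both policies use the coarse outlets for $z_0$ and $z_r$. For the $m$ wings, $\pi$ uses the coarse outlets and $\pi'$ uses the fine outlets. Write $\varphi_{m+j}=\zeta^m\varphi_j$.
- Only $\pi$ takes $\alpha_0$ at $z_0$. Exactly one of the two policies takes $\alpha_r$ at $z_r$.
- In each of the $m$ wings, both policies initially play the centre $x^\circ$.

The following observations remain valid whatever actions the policies take in the $m$ wings. The $m+2$ valves receive no $P$-mass from outside, and $z_0$, $z_r$ and the rooms of the $m$ wings receive flow only from their own valves. This follows from our choices and from the fact that a probe's target lies outside its own bank. So every state at which either policy differs from $\pi^*$ has flow at most $\sigma$.

For $H\in\{Y,Y'\}$, let $\Phi_H(\pi)=\sum_sf^\pi(s)H(s,\pi(s))$. Only states at which $\pi$ differs from $\pi^*$ contribute. By (1) and (5),
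$$J_R(\pi)-J_R(\pi^*)=\frac{\Phi_Y(\pi)}{D(\pi)},\qquad J_{G'}(\pi)-J_{G'}(\pi^*)=\frac{\Phi_{Y'}(\pi)}{D(\pi)}.$$
Writing $D^*=D(\pi^*)$ and using (6), we also have
$$|\Phi_H(\pi)|\le n^{O(1)}\sigma,\qquad|D(\pi)-D^*|\le2n\sigma.\tag{10}$$
The same statements hold for $\pi'$. The shared valve states contribute equally to the two policies, so
$$\Phi_H(\pi)-\Phi_H(\pi')=\varphi_0H(z_0,\alpha_0)\pm\psi H(z_r,\alpha_r)+E_H.\tag{11}$$
Here $E_H$ collects the rooms and outlets of the $m$ wings. It does not depend on $\psi$ or on the sign, and $|E_H|\le n^{O(1)}\nu^3\varphi_{\max}$.

Define the gaps
$$\Psi=D^*\big(J_R(\pi)-J_R(\pi')\big),\qquad\Psi'=D^*\big(J_{G'}(\pi)-J_{G'}(\pi')\big).$$
By (10), they differ from the corresponding expressions (11) by at most $n^{O(1)}\sigma^2\le n^{O(1)}\nu^5\varphi_{\max}$. Since $Y'(z_r,\alpha_r)=0$, we obtain
$$\omega\Psi'\ge\nu^2\varphi_{\max}/2\tag{12}$$
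for every $\psi$, either sign, and all actions in the $m$ wings.

For $H=Y$, the value of $\pm\psi$ that makes (11) vanish has absolute value at most $n^{O(1)}\nu\varphi_{\max}\le\varphi_{\max}$. Choose the sign accordingly, and let $\psi$ be the nearest level. With the centres played, this gives
$$|\Psi|\le n^{O(1)}\nu^5\varphi_{\max}.\tag{13}$$

**Step 4: fine adjustment.** Put $\chi_j=\frac\theta2\nu^3\zeta^{j-1}\varphi_{\max}$. For $1\le j\le2m$ we have
$$\chi_j\le\theta\varphi_j,\qquad4\eta\varphi_j\le\chi_{j+1}.$$
We aim for the gap $\Psi^*=-2\omega\chi_{2m+1}$. By (13), initially $|\Psi-\Psi^*|\le\chi_1$.

Proceed in $2m$ stages. At stage $j\le m$, change the actions of $\pi$ in wing $j$ from $x^\circ$ to some $x$. At stage $j>m$, do the same for $\pi'$ in wing $j-m$. Such a change affects flows only at gates, which contribute nothing to $\Phi_Y$. So for the policy concerned, $\Phi_Y$ changes by exactly $\varphi_j(\Sigma(x)-\Sigma(x^\circ))$, and by (6), $D$ changes by at most $2b\varphi_j$. Now
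$$\frac{\Phi_{\rm new}}{D_{\rm new}}-\frac{\Phi_{\rm old}}{D_{\rm old}}=\frac{\Phi_{\rm new}-\Phi_{\rm old}}{D_{\rm new}}+\Phi_{\rm old}\Big(\frac1{D_{\rm new}}-\frac1{D_{\rm old}}\Big).$$
By (10), the gap $\Psi$ therefore changes by $\pm\varphi_j(\Sigma(x)-\Sigma(x^\circ))$, with the plus sign for $j\le m$, up to an error of at most $n^{O(1)}\sigma\varphi_j\le\eta\varphi_j$.

If $|\Psi-\Psi^*|\le\chi_j$ before stage $j$, goodness lets us choose $x$ so that $|\Psi-\Psi^*|\le4\eta\varphi_j\le\chi_{j+1}$ afterwards. After the last stage,
$$0<-\omega\Psi\le3\chi_{2m+1}\le\nu^3\delta\varphi_{\max}.$$
Thus $J_{R_1}(\pi)-J_{R_1}(\pi')=\Delta\Psi/D^*$ has sign $-\omega$. On the other hand,
$$D^*\big(J_{R_2}(\pi)-J_{R_2}(\pi')\big)=(t\Delta+\varepsilon\beta_r)\Psi+\varepsilon\Psi'.$$
The first term has absolute value at most $n^{O(1)}\nu^3\delta\varphi_{\max}$. By (12), the second has sign $\omega$ and absolute value at least $\nu^2\delta\varphi_{\max}/2$. The sum has sign $\omega$, so $R_1,R_2$ are hackable. This contradiction proves the claim.

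**Step 5: the relation.** Applying the claim to the references themselves gives $|\beta_r-\beta_1|\le n^9\nu$. Every room leaves the block of at least one reference undisturbed. Hence $(G-\beta_1R)^{\pi^*}$ is $O(n^9\nu)$ at all states outside $X$.

Let $e_1$ equal this advantage function on $X$ and zero elsewhere. It vanishes at $(s_1,a_1)$ and $(s_2,a_2)$, since these are actions of $\pi^*$. By (2) and (9),
$$\Big\|G-\frac{\beta_1}{\Delta}R_1-\Big(e_1-\frac{\beta_1}\Delta e_0\Big)\Big\|=\|G-\beta_1R-e_1\|=O(n^9\nu).$$
Both $e_0$ and $e_1$ vanish outside $X$. Dividing by the length of $(-\beta_1/\Delta,1)$, which is at least $1$, proves the lemma. ∎

### B.5 Proof of Theorem 1

Scale so that $\|R_1\|=\|R_2\|=1$. Choose $t$ to minimise $\varepsilon=\|R_2-tR_1\|$. Then $\varepsilon\le1$ and $\big||t|-1\big|\le\varepsilon$.

Suppose first that $\varepsilon<\delta$. Moving from a worst to a best policy for $R_1$ changes $J_{R_2}$ by at most $t+\varepsilon$, so unhackability gives $t\ge-\varepsilon$. Hence $|t-1|\le\varepsilon$ and $d(R_1,R_2)\le2\delta$. By (3), the first alternative holds.

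Now suppose that $\varepsilon\ge\delta$, and write $R_2=tR_1+\varepsilon G$. For $v=(x,y)$, let $R_v=xR_1+yG$. Minimality of $\varepsilon$ gives $\|R_v\|\ge|y|$, and the triangle inequality gives $\|R_v\|\ge|x|-|y|$. So $1/3\le\|R_v\|\le2$ for unit $v$. Put $c_0=(1-\gamma)/8$ and $\kappa=n^{10}\nu$. By (2),
$$|v|=1\ \text{ and }\ \|R_v-e\|\le1/12\quad\Longrightarrow\quad\|e\|_\infty\ge c_0.\tag{14}$$

**Step 1: both rewards are nearly thin.** Apply Lemma 5 to any two pairs at distinct states, obtaining a unit vector $v_1$ and a reward $e_1$. By (14), some state-action pair $z$ has $|e_1(z)|\ge c_0$. Apply Lemma 5 again with $z$ as one of the pairs, obtaining $v_2$ and $e_2$ with $e_2(z)=0$.

Write $v_1=\alpha v_2+w$ with $w\perp v_2$. Lemma 2 gives
$$c_0\le\|e_1-\alpha e_2\|_\infty\le n^6\|e_1-\alpha e_2\|\le n^6(2|w|+2\kappa).$$
Hence $|\det(v_1,v_2)|=|w|\ge n^{-7}$. Let $v\mapsto r_v$ be the linear map with $r_{v_1}=e_1$ and $r_{v_2}=e_2$. Each $r_v$ is 12-thin, and
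$$\|R_v-r_v\|\le2n^7\kappa|v|.\tag{15}$$
For each state-action pair $z$, define $p(z)\in\mathbb R^2$ by $r_v(z)=\langle v,p(z)\rangle$. Lemma 2 gives $|p(z)|\le3n^6$.

**Step 2: vectors at different states are nearly parallel.** Let $z,z'$ be pairs at distinct states, and let $v,e$ be given by Lemma 5 for them. The reward $r_v-e$ is 18-thin and has seminorm at most $3n^7\kappa$. Since $e(z)=e(z')=0$, Lemma 2 shows that $|\langle v,p(z)\rangle|$ and $|\langle v,p(z')\rangle|$ are at most $3n^{13}\kappa$. Therefore
$$|\det(p(z),p(z'))|\le n^{O(1)}\nu.\tag{16}$$

**Step 3: only one state matters.** By (14) and (15), every unit $v$ has $|\langle v,p(z)\rangle|\ge c_0$ for some $z$. Choose $z_1$ with $|p(z_1)|\ge c_0$. Taking $v\perp p(z_1)$, we then find $z_2$ with $|\det(p(z_1),p(z_2))|\ge c_0^2$. By (16), $z_1$ and $z_2$ belong to the same state $s$.

If $z$ belongs to another state, then (16) applies to both $(z,z_1)$ and $(z,z_2)$. Cramer's rule gives $|p(z)|\le n^{O(1)}\nu$. By (2) and (15), each $R_v$ is thus within $n^{O(1)}\nu|v|$ of a reward supported on $s$. We have $R_1=R_{(1,0)}$, $R_2=R_{(t,\varepsilon)}$ and $n^{O(1)}\nu\le2^{-n^{1/8}}$, so the second alternative holds. ∎

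### B.6 Both Alternatives Are Unavoidable

Along a line segment of rewards, each difference $J(\pi)-J(\pi')$ is an affine function, and so changes sign at most once. Cutting at these points divides the segment into at most $\binom N2+1\le N^2$ closed **pieces**. Any two rewards in the same piece are unhackable.

*Proof of Theorem 2.* Work modulo trivial rewards. The rewards supported on a given state form a subspace of dimension at most $k$, whose ball of radius $2$ has a $\frac14$-net with at most $17^k$ points. The $\frac14$-local rewards in the unit ball are therefore covered by $n17^k$ balls of radius $\frac12$. These fill a fraction at most $n17^k2^{-n(k-1)}<1$ of its volume. So some $R$ with $\|R\|=1$ is not $\frac14$-local.

The unit sphere is connected, so it contains an $R'$ with $\|R-R'\|=\frac1{16}$. Every reward on the segment from $R$ to $R'$ is non-trivial and has distance at most $\frac18$ from $R$. It is therefore not $\frac18$-local. By the triangle inequality, the endpoints of some piece of this segment have distance at least $1/(16N^2)$. ∎

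*Proof of Proposition 1.* Let $R_1=\mathbf 1_{s,a}$ and $R_2=-\mathbf 1_{s,a'}$. If $J_{R_1}(\pi)>J_{R_1}(\pi')$, then $\pi(s)=a$, so $J_{R_2}(\pi)=0\ge J_{R_2}(\pi')$. The pair is thus unhackable.

Put $\mu_{s,a}=\max_\pi F^\pi(s,a)>0$. Then $d(R_1,R_2)$ is the range of
$$\pi\mapsto\frac{F^\pi(s,a)}{\mu_{s,a}}+\frac{F^\pi(s,a')}{\mu_{s,a'}}.$$
At most one term is non-zero, so the maximum is $1$. If $k\ge3$, taking a third action at $s$ gives the value $0$, and the distance is $1$.

Let $k=2$ and $n\ge4$. We may assume that all these pairs have distance at most $1/(2N)$. Then $F^\pi(s,1)/\mu_{s,1}$ lies in $[1-\frac1{2N},1]$ if $\pi(s)=1$, and is zero otherwise. Number the states and view policies as vectors in $\{0,1\}^n$. Put $R_w=\sum_sw_s\mathbf 1_{s,1}/\mu_{s,1}$, and consider
$$w=(1,2,\dots,2^{n-2},2^{n-1}),\qquad w'=(1,2,\dots,2^{n-2},2^n).$$
The integers $w\cdot\pi$ and $w'\cdot\pi$ give the same strict ordering of policies. The returns of $R_w$ and $R_{w'}$ fall below these integers by amounts in $[0,1)$, so the two rewards are unhackable.

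Both returns vanish at $\mathbf 0$. At $\pi=(0,\dots,0,1)$, using $N\ge16$,
$$\frac{J_{R_w}(\pi)}{\|R_w\|}\le\frac{N/2}{N-2}\le\frac47,\qquad\frac{J_{R_{w'}}(\pi)}{\|R_{w'}\|}\ge\frac{N-1/2}{3N/2}\ge\frac{31}{48}.$$
Hence $d(R_w,R_{w'})>\frac1{32}\ge\frac1{2N}$. ∎

### B.7 Rewards of Bounded Precision

*Proof of Corollary 1.* A reward $R$ that vanishes on action $0$ equals $R^{\mathbf 0}$, so (7) gives $\|R\|\ge n^{-5}\|R\|_\infty$. In particular, $R_1$ and $R_2$ are non-trivial. If they are proportional, they are unhackable exactly when the factor is positive.

If they are not proportional, some pairs $z,z'$ have $|R_1(z)R_2(z')-R_1(z')R_2(z)|\ge1$. This determinant is unchanged when $R_2$ is replaced by $R_2-tR_1$, so $\|R_2-tR_1\|_\infty\ge1/(2B)$ for all $t$. Taking $t=\|R_2\|/\|R_1\|$ gives
$$d(R_1,R_2)=\frac{\|R_2-tR_1\|}{\|R_2\|}\ge\frac{1-\gamma}{4n^5B^2}>k^{-2n+Cn^{6/7}}.$$
By Theorem 1, the pair is hackable.

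For the last statement, take two gates $g,g'$ and consider the segment of rewards $t\mathbf 1_{g,1}+\mathbf 1_{g',1}$ with $t\in[\frac12,1]$. These have seminorm $O(1)$. By Lemma 2, each differs from every single-state reward by at least $n^{-6}/2$ in seminorm, so none is $2^{-n^{1/8}}$-local. There are $\Omega(B^2)$ distinct fractions in $[\frac12,1]$ with denominator at most $B$. For some $B=O(N)$, two of them therefore lie in the same piece of the segment. Clearing denominators gives two unhackable integer rewards that are not proportional and have entries at most $B$. ∎
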